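\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xl}{x^{\rm lg}}
\newcommand{\xs}{x^{\rm sm}}
\allowdisplaybreaks

\begin{document}

\title{\bf Rate-Optimal Smoothed Median Regression for General Spatial Panel Data Models with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the panel model with a spatial lag, spatially autoregressive disturbances, and individual and time effects. A smoothed median regression estimator is constructed that needs no external instrument. It has a centered Gaussian limit at rate $\sqrt{NT}$ for any number $T\ge2$ of periods and any nondegenerate error distribution. When the error variance is infinite, its spatial coefficients converge faster, at rate $NT$ for Cauchy errors. The rate is given by one formula for all error distributions and is attained without knowledge of the tails. A matching lower bound holds for densities with finite Fisher information for location and scale. Permuting residuals yields confidence intervals that shrink at the same rate.
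\end{abstract}

\section{Introduction}

Spatial panel models describe outcomes observed repeatedly on units that influence one another. The general specification has one spatial lag in the response, another in the disturbance, and both individual and time effects. Lee and Yu (2010) estimated it by quasi-maximum likelihood, assuming more than four error moments. Later work on related models covers unknown heteroskedasticity (Liu and Yang, 2020) and short dynamic panels with common shocks (Bai and Chen, 2026). With $N$ units and $T$ periods, these estimators converge at rate $\sqrt{NT}$.

Quantile methods were introduced to cope with heavy tails. Dai {\it et al}.\ (2016) proposed an instrumental variable quantile regression (IVQR) estimator for the general model. Their main result, Theorem 2.2, states a centered Gaussian limit at rate $\sqrt{NT}$, given instruments, smooth densities and $N,T\to\infty$. Xu {\it et al}.\ (2020) and Ando {\it et al}.\ (2023) studied other spatial quantile panels. For long panels without spatial lags, Arellano {\it et al}.\ (2026) and Chiang and Wu (2026) derived the incidental parameter bias of quantile regression. Chiang {\it et al}.\ (2026) did so for two-way effects and $N\asymp T$. To our knowledge, no rate faster than $\sqrt{NT}$ has been established for the general spatial model.

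In time series, heavy tails are known to help. For errors with tail index $a<2$, Davis {\it et al}.\ (1992) obtained the rate $n^{1/a}$ for M-estimators of causal autoregressions of length $n$. Andrews {\it et al}.\ (2009) and Wu (2011) treated noncausal models, and Roknossadati and Zarepour (2010) a unilateral lattice model. These results rest on translation invariance and regularly varying tails.

This paper strengthens the theorem of Dai {\it et al}.\ (2016), for the same model and a new estimator, without either of those two properties. First, the centered Gaussian limit holds for every $T\ge2$, fixed or growing at any speed, with no density, moment, symmetry or instrument. Second, the error in the spatial coefficients is $O_p((\sum_{i,t}\varepsilon_{it}^2)^{-1/2})$. This is $o_p((NT)^{-1/2})$ whenever the variance is infinite. Third, this rate is optimal for each regular error density, even among estimators that know the density. Fourth, valid inference is possible at this rate.

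We keep the i.i.d.\ errors of their model (2.1), under which the slopes are the same at all quantiles. Quantile-dependent slopes are not covered. Their conditions on instruments are replaced by conditions on the weights, which we verify for contiguity matrices.

Section 2 presents the model, the estimator and its asymptotic theory. Section 3 constructs confidence intervals, Section 4 works out examples, and Section 5 concludes. All proofs are in the Appendix.

\section{General spatial autoregressive panel data model with both individual and time effects}

The model of Lee and Yu (2010) and Dai {\it et al}.\ (2016) is
\begin{equation}\label{mod}
y_t=\rho Wy_t+X_t\beta+\nu+\psi_t\mathbf 1_N+\mathbf u_t,\qquad
\mathbf u_t=\lambda M\mathbf u_t+\varepsilon_t,\qquad t=1,\dots,T.
\end{equation}
Here $y_t\in\mathbb R^N$, the weight matrices $W$ and $M$ have row sums one, and the effects $\nu$ and $\psi_t$ are unrestricted.

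Put $n=NT$. An array $z=(z_{it})$ is regarded as a vector in $\mathbb R^n$, indexed by cells $(i,t)$, and an $N\times N$ matrix acts on it period by period. An array of the form $a_i+a'_t$ is called additive. Multiplying \eqref{mod} by $I-\lambda M$ gives, up to an additive array,
\begin{equation}\label{mod2}
S(\alpha)y=X^*b+\varepsilon,\qquad S(\alpha)=I-\sum_{k=1}^q\alpha_kW_k,
\end{equation}
where $X^*=[X,-MX]$ and $b=(\beta^\top,\lambda\beta^\top)^\top$. If $M\ne W$, we take $(W_1,W_2,W_3)=(M,W,-MW)$ and $\alpha=(\lambda,\rho,\lambda\rho)^\top$. Then $\theta=(\alpha,b)$ is the parameter in Theorem 2.2 of Dai {\it et al}.\ (2016). If $M=W$, we take $(W_1,W_2)=(W,-W^2)$ and $\alpha=(\lambda+\rho,\lambda\rho)^\top$. The true value is $\theta_0=(\alpha_0,b_0)$, and we write
\[
r(\theta)=S(\alpha)y-X^*b,\qquad G_k(\alpha)=W_kS(\alpha)^{-1}.
\]

Let $\ddot z$ be the residual of $z$ from individual and time dummies. A tetrad consists of two units $i\ne j$ and two periods $t\ne s$. Define
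\[
\nabla z=\nabla_{ijts}z=z_{it}-z_{jt}-z_{is}+z_{js},\qquad
\langle f\rangle=\frac1{4(N-1)(T-1)}\sum_{i\ne j}\sum_{t\ne s}f_{ijts}.
\]
Both $\nabla z$ and $\ddot z$ vanish on additive arrays. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\off K$ for the off-diagonal part of $K$, and $\ave$ for an arithmetic mean. A sequence of matrices is UB if its absolute row and column sums are uniformly bounded.

\subsection{Corrected median regression estimator}

We use the smoothed absolute loss $\ell(u)=\sqrt{1+u^2}$, and set $\varphi=\ell'$, $\chi(u)=u\varphi(u)$ and
\[
Q(\theta)=\langle\ell(\nabla r(\theta))\rangle .
\]
This is a two-way version of the pairwise difference criteria of Jaeckel (1972) and Honor\'e and Powell (1994). It needs a correction, because $(W_ky)_{it}$ contains $\varepsilon_{it}$. Define
\begin{equation}\label{kappa}
\gamma_{k,i}=G_{k,ii}-\ave_{j\ne i}G_{k,ji},\qquad
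\kappa_k(\theta)=\big\langle(\gamma_{k,i}+\gamma_{k,j}-\bar\gamma_k)\,\chi(\nabla_{ijts}r(\theta))\big\rangle,
\end{equation}
where $\bar\gamma_k=\ave_i\gamma_{k,i}$ and $G_k$ is evaluated at $\alpha$. The weights in \eqref{kappa} center the score exactly. They also cancel the effect of a very large error on its own cell, which leaves only its effect on neighboring cells.

To evaluate $\kappa$ we need a preliminary estimator. It uses quadratic moments with zero diagonal, as in Kelejian and Prucha (2010) and Lin and Lee (2010). Let $K^\circ$ be the orthogonal projection of an $N\times N$ matrix $K$ on the symmetric matrices with zero diagonal and zero row sums. This is the U-centering of Sz\'ekely and Rizzo (2014). With $(a_{ij})=\off(K+K^\top)/2$, and dots denoting sums,
\begin{equation}\label{ucent}
K^\circ_{ij}=a_{ij}-\frac{a_{i\cdot}+a_{j\cdot}}{N-2}+\frac{a_{\cdot\cdot}}{(N-1)(N-2)},\qquad i\ne j.
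\end{equation}
Let $\mathcal K(\alpha)$ be the list of the matrices $G_k^\circ$ and $(G_kG_l^\top)^\circ$, $k,l\le q$. Put $\Omega(\alpha)=[X^*,G_1X^*,\dots,G_qX^*]$ and $\Gamma_{kl}(\alpha)=2N^{-1}\tr(G_k^\circ G_l^\circ)$. For the neighbor relation $\sim$ of condition A4 below, put
\[
\Pi(r)^2=\sum_t\sum_{i\sim j}\ave_{k,l,s}(\nabla_{ikts}r)^2(\nabla_{jlts}r)^2,
\]
where $s\ne t$ and $i,j,k,l$ are distinct. The estimator is computed in three steps.

\medskip
Step 1: Let $(\bar\alpha,\bar b)$ minimize, over the parameter set $\Theta=\mathcal A\times\mathcal B$,
\[
Q_0(\theta)=\sup_{a\in\mathcal A}\Big\{\|\Omega(a)^\top\ddot r(\theta)\|+\sum_{K\in\mathcal K(a)}|\ddot r(\theta)^\top K\ddot r(\theta)|\Big\}+\Pi(r(\theta)).
\]

Step 2: Let $\bar r$ be the least squares residual of $S(\bar\alpha)y$ on $X^*$ and the dummies. Compute
\[
\tilde\alpha=\bar\alpha+\Gamma(\bar\alpha)^{-1}\frac{\big(\bar r^\top G_k^\circ(\bar\alpha)\bar r\big)_{k\le q}}{\|\bar r\|^2},\qquad
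\tilde b=\arg\min_bQ(\tilde\alpha,b).
\]

Step 3: With $\tilde\theta=(\tilde\alpha,\tilde b)$, solve the unconstrained convex problem
\begin{equation}\label{est}
\hat\theta=\arg\min_\theta\big\{Q(\theta)+\alpha^\top\kappa(\tilde\theta)\big\}.
\end{equation}

Ties in Step 1 are broken by a measurable rule based on $\ddot y$. Then $\hat\theta$ depends on $y$ only through $\ddot y$, and is free of the fixed effects. All steps are well defined with probability tending to one, and we put $\hat\theta=0$ otherwise.

\subsection{Asymptotic theory}

Write $G(v)=\sum_kv_kG_k(\alpha_0)$ and $A(\alpha)=S(\alpha)S(\alpha_0)^{-1}=I-G(\alpha-\alpha_0)$. The letters $c$ and $C$ denote positive constants free of $N$ and $T$. Our conditions are as follows.

\medskip
\textbf{A1} The $\varepsilon_{it}$ are i.i.d.\ with a fixed distribution $F$ that is not a point mass. Also $N\to\infty$, and $T=T_N\ge2$ is arbitrary.

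\textbf{A2} $W$ and $M$ are UB. The known set $\Theta$ is fixed, compact and contains $\theta_0$. The matrix $S(\alpha)^{-1}$ is UB, uniformly in $\alpha\in\mathcal A$.

\textbf{A3} $X$ is nonstochastic, $\sum_{i,t}\|X_{it}\|^4\le Cn$, and the eigenvalues of $\ddot X^{*\top}\ddot X^*$ are at least $cn$.

\textbf{A4} For all $\alpha\in\mathcal A$ and $v\in\mathbb R^q$:

(i) $\|\off\{A(\alpha)A(\alpha)^\top\}\|_F^2\ge cN\|\alpha-\alpha_0\|^2$ and $\|\off\{G(v)+G(v)^\top\}\|_F^2\ge cN\|v\|^2$;

(ii) for every $j$, $|A(\alpha)_{jj}|\ge c$ and $\max_{i\sim j}|G(v)_{ij}|\ge c\|v\|$. Here $\sim$ is adjacency in a known undirected graph with bounded degrees and no loops.

\medskip
Condition A4(i) says that a wrong $\alpha$ leaves spatial correlation in the residuals. Condition A4(ii) says that a wrong $\alpha$ lets a shock at any unit spill over to a neighbor. The true value $\theta_0$ may change with $N$, so the results below are uniform over the values that satisfy A4 with the same $c$.

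\begin{lem}\label{lem:graph}
Let $M=W$ be the row-normalized adjacency matrix of an undirected graph with bounded degrees, in which every unit has another unit at distance exactly two. Let $\mathcal A=\{(\lambda+\rho,\lambda\rho):|\lambda|,|\rho|\le\bar\rho\}$ with $\bar\rho<1$. Then the matrix conditions in A2 hold. Moreover, A4 holds uniformly in $\alpha_0\in\mathcal A$, with $i\sim j$ meaning distance one or two.
\end{lem}

The distance condition is automatic for large connected graphs with bounded degrees. Rates of convergence are described by the function
\begin{equation}\label{V}
V(\delta)=\E\min(\delta^2\varepsilon_{11}^2,1),\qquad\delta\ge0.
\end{equation}
It is continuous and nondecreasing, vanishes only at zero, and satisfies $V(h\delta)\le h^2V(\delta)$ for $h\ge1$.

\begin{thm}[Consistency and rate]\label{th:1}
Under A1--A4,
\[
\Big(\sum_{i,t}\varepsilon_{it}^2\Big)^{1/2}\|\hat\alpha-\alpha_0\|=O_p(1),\qquad\sqrt{NT}\,\|\hat b-b_0\|=O_p(1).
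\]
Consequently $NT\cdot V(\|\hat\alpha-\alpha_0\|)=O_p(1)$.
\end{thm}

To state the limit law, let $u=\nabla\varepsilon$, $\Phi_{it}=\ave_{j\ne i,s\ne t}\varphi(u_{ijts})$ and $Z=[W_1y,\dots,W_qy,X^*]$. If $F$ has finite variance $\sigma^2$, put
\begin{gather*}
H=\E\langle\varphi'(u)\nabla Z^\top\nabla Z\rangle,\qquad
\dot\kappa=\E\frac{\partial\kappa(\theta_0)}{\partial\alpha^\top},\qquad
\zeta_0=\Gamma(\alpha_0)^{-1}\frac{(\ddot\varepsilon^\top G_k^\circ(\alpha_0)\ddot\varepsilon)_{k\le q}}{N(T-1)\sigma^2},\\
\zeta=H^{-1}\left\{Z^\top\Phi-\binom{\kappa(\theta_0)+\dot\kappa\zeta_0}{0}\right\},\qquad\Lambda_n=n\Var(\zeta).
\end{gather*}
If $\E\varepsilon_{11}^2=\infty$, put
\begin{equation}\label{Linf}
\Lambda_n=\diag\left(0_{q\times q},\ \frac{(N-1)(T-1)\,\E\Phi_{11}^2}{\{\E\varphi'(u)\}^2}\,(\ddot X^{*\top}\ddot X^*)^{-1}\right).
\end{equation}

\begin{thm}[Asymptotic distribution]\label{th:2}
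Under A1--A4, the sequence $\Lambda_n$ is bounded. Along any subsequence on which $\Lambda_n\to\Lambda$,
\[
\sqrt{NT}(\hat\theta-\theta_0)\stackrel{d}{\rightarrow}N(0,\Lambda).
\]
\end{thm}

In \eqref{Linf}, the zero block reflects the faster rate of $\hat\alpha$. The other block is the variance obtained by minimizing $Q(\alpha_0,b)$ with $\alpha_0$ known.

Let $P_\theta$ be the law of $S(\alpha)^{-1}(X^*b+\varepsilon)$, and let $d_{TV}$ denote total variation distance.

\begin{thm}[Optimality]\label{th:3}
Assume A1--A3. Suppose that $F$ has a density $f$ such that $\sqrt f$ is locally absolutely continuous and $\int(1+x^2)\{(\sqrt f)'(x)\}^2dx<\infty$. Then, for large $N$ and all $\theta,\theta'\in\Theta$,
\begin{equation}\label{tv}
d_{TV}(P_\theta,P_{\theta'})^2\le C\,NT\big\{V(\|\alpha-\alpha'\|)+\|b-b'\|^2\big\}.
\end{equation}
Hence there is $c_0>0$ with the following property. Let $NT\cdot V(\delta_n)=c_0$, and take two admissible values of $(\rho,\lambda,\beta)$ that differ by $2\delta_n$ in $\rho$ only. At one of them, any given estimator misses $\rho$ by at least $\delta_n$ with probability at least $1/4$, even if $F$ and the effects are known. The same holds for $\lambda$, and for a coordinate of $\beta$ with $NT\delta_n^2=c_0$.
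\end{thm}

For such densities, Theorems \ref{th:1} and \ref{th:3} show that a sample size $NT$ of order $1/V(\delta)$ is necessary and sufficient to estimate the spatial coefficients to accuracy $\delta$.

\medskip
Remark: If $M\ne W$, then $\rho$, $\lambda$ and $\beta$ are coordinates of $\theta$. If $M=W$, suppose that $\rho\ne\lambda$ and $\beta\ne0$ are fixed, and write $\hat b=(\hat\beta,\widehat{\lambda\beta})$. Let $\hat\lambda$ be the root of $z^2-\hat\alpha_1z+\hat\alpha_2$ closer to $\hat\beta^\top\widehat{\lambda\beta}/\|\hat\beta\|^2$, and let $\hat\rho$ be the other root. The rate and the Gaussian limit pass to $(\hat\rho,\hat\lambda,\hat\beta)$ by the delta method.

\section{Permutation confidence intervals}

For general $F$ and $W$, the normalized error of $\hat\alpha$ need not have a limit law. We therefore permute residuals. LePage and Podg\'orski (1996) used this idea for regression without second moments, and Cavaliere {\it et al}.\ (2020) for noncausal autoregressions.

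Let $\hat r=\ddot r(\hat\theta)$. For a permutation $\pi$ of the units, write $(z_\pi)_{it}=z_{\pi(i)t}$. Fix integers $1\le k_0\le m$ and draw independent uniform permutations $\pi_1,\dots,\pi_m$. Apply Steps 2 and 3, with $\bar\alpha=\hat\alpha$, to
\[
y^{(k)}=S(\hat\alpha)^{-1}(X^*\hat b+\hat r_{\pi_k}),
\]
and call the result $\hat\theta^{(k)}$. For a coordinate $j$ of $\theta$, let $\hat d_j$ be the $k_0$th smallest of the numbers $|\hat\theta^{(k)}_j-\hat\theta_j|$. Put $\hat s_j=\|\hat r\|$ for coordinates of $\alpha$, and $\hat s_j=\sqrt{NT}$ for coordinates of $b$.

\begin{thm}[Inference]\label{th:4}
Under A1--A4, $c\|\varepsilon\|\le\|\hat r\|\le C\|\varepsilon\|$ with probability tending to one, and $\hat s_j\hat d_j=O_p(1)$. For every $h>0$,
\[
\limsup P\Big(|\hat\theta_j-\theta_{0j}|\le\hat d_j-\frac h{\hat s_j}\Big)\le\frac{k_0}{m+1}
\le\liminf P\Big(|\hat\theta_j-\theta_{0j}|\le\hat d_j+\frac h{\hat s_j}\Big).
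\]
\end{thm}

Thus $\hat\theta_j\pm(\hat d_j+h/\hat s_j)$ has asymptotic coverage at least $k_0/(m+1)$, and its length has the order in Theorem \ref{th:1}. The arbitrarily small margin $h$ allows for asymptotic ties.

\section{Illustration}

The simulations of Dai {\it et al}.\ (2016) use one rook matrix for both $W$ and $M$, which Lemma \ref{lem:graph} covers. Suppose that $P(|\varepsilon_{11}|>x)\asymp x^{-a}$ for large $x$. The identity $V(\delta)=\int_0^12tP(|\varepsilon_{11}|>t/\delta)\,dt$ gives the following orders.

\begin{center}
\begin{tabular}{lccc}\toprule
Tail index&$V(\delta)$&Error of $\hat\alpha$&Error of $\hat b$\\\midrule
$a>2$, or any finite variance&$\delta^2$&$(NT)^{-1/2}$&$(NT)^{-1/2}$\\
$a=2$&$\delta^2\log(1/\delta)$&$\{NT\log(NT)\}^{-1/2}$&$(NT)^{-1/2}$\\
$0<a<2$&$\delta^a$&$(NT)^{-1/a}$&$(NT)^{-1/2}$\\\bottomrule
\end{tabular}
\end{center}

The normal density and all Student densities satisfy the condition of Theorem \ref{th:3}, so these orders are optimal for them. In the Cauchy design of Dai {\it et al}.\ (2016), the optimal error for $\rho$ and $\lambda$ is therefore $(NT)^{-1}$, the square of the order in their theorem. No power tail is needed. For example, if $P(|\varepsilon_{11}|>x)\asymp1/\log x$, then $V(\delta)\asymp1/\log(1/\delta)$ and the error of $\hat\alpha$ is exponentially small in $NT$.

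\section{Conclusion}

In the general spatial panel model with two-way effects, one estimator is asymptotically centered and Gaussian for all nondegenerate error distributions and all panel lengths. It adapts to the tails, attains the optimal rate for regular densities, and supports inference at that rate. We have not studied its finite-sample performance or the best constant in the rate. Errors that are not identically distributed would need a different argument, since our proofs use exchangeability.

\section*{Appendix: Proofs}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{lem}{0}

\subsection*{1\quad Proof of Lemma \ref{lem:graph}}

Let $D$ be the diagonal matrix of degrees. Since $DW^k$ is symmetric and $W^k$ is stochastic, the column sums of $W^k$ are at most the maximal degree. The Neumann series then shows that $S(\alpha)^{-1}$ is UB. The matrix $D^{1/2}WD^{-1/2}$ is symmetric with spectrum in $[-1,1]$. Hence $DS(\alpha_0)^{-1}$ and $DA(\alpha)$ are symmetric with eigenvalues in $[c,C]$, for all $\alpha$ in a neighborhood of $\mathcal A$.

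Let $\iota_j$ be the $j$th coordinate vector. Put $g=G(v)_{jj}$ and
\[
w=S(\alpha_0)\{G(v)-gI\}\iota_j=-g\iota_j+\sum_{k=1}^2(v_k+g\alpha_{0k})W_k\iota_j .
\]
Take a unit $l$ at distance two from $j$ and a common neighbor $i$. The coordinates $j,i,l$ of $\iota_j,W\iota_j,W^2\iota_j$ form a bounded triangular matrix whose diagonal is bounded away from zero. So $\|w\|\ge c(|g|+\|v+g\alpha_0\|)\ge c'\|v\|$. The vector $w$ is supported within distance two of $j$, and $S(\alpha_0)^{-1}w$ vanishes at $j$. Therefore
\[
c\|w\|^2\le w^\top DS(\alpha_0)^{-1}w\le C\|w\|\max_{i\sim j}|G(v)_{ij}|.
\]
Together with the positive definiteness of $DA$, this proves A4(ii).

Put $Y=DA(\alpha)$, so that $Y^2=DAA^\top D$. Let $E$ be the positive diagonal matrix for which $E^2$ is the diagonal part of $Y^2$. Then
\[
\tr\{(Y-E)(Y^2-E^2)\}=\tr\{(Y-E)^2(Y+E)\}\ge c\|Y-E\|_F^2 .
\]
Thus $\|\off Y^2\|_F\ge c\|\off Y\|_F$, and A4(ii) gives $\|\off(AA^\top)\|_F\ge c\sqrt N\|\alpha-\alpha_0\|$. Taking $\alpha=\alpha_0+hv$ and $h\to0$ gives the second part of A4(i). $\square$

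\subsection*{2\quad Auxiliary results}

From now on $G_k,\gamma_k,\Gamma,\Omega$ without an argument are evaluated at $\alpha_0$, and $\equiv$ means equality up to an additive array. Put
\[
e=\varepsilon-\bar\varepsilon\mathbf 1_n,\qquad s_n=\|e\|,\qquad x=e/s_n,\qquad\omega_n=\|x\|_1/\sqrt n\le1,
\]
where $\bar\varepsilon$ is the overall mean. Let $J_T=I_T-\mathbf 1_T\mathbf 1_T^\top/T$. The matrices $G_k$ have constant row sums, so they preserve additive arrays, and $W_ky\equiv G_k(e+X^*b_0)$. UB matrices are bounded in every $\ell^p$ norm. By antisymmetry of $\nabla$, we have $\ddot\Phi=\Phi$ and
\begin{equation}\label{ident}
\langle\varphi(u)\nabla z\rangle=\Phi^\top z,\qquad
\langle\nabla z\nabla w\rangle=\frac{n\,\ddot z^\top\ddot w}{(N-1)(T-1)},\qquad
\langle|\nabla z|\rangle\le\|z\|_1 .
\end{equation}

With probability tending to one,
\begin{equation}\label{size}
\|e\|_1\ge cn,\qquad\sqrt n/s_n\le C\omega_n,\qquad c\|\varepsilon\|\le s_n\le\|\varepsilon\|.
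\end{equation}
Indeed, two disjoint compact intervals each contain a positive fraction of the errors. This gives the first bound, which is equivalent to the second. It also gives $\sqrt n|\bar\varepsilon|\le C(s_n+\sqrt n)$, and hence the third. We work on the event \eqref{size}.

If $\sigma^2<\infty$, then $s_n^2/n\to\sigma^2$ and $\|x\|_\infty\to0$ in probability. If $\E\varepsilon_{11}^2=\infty$, then $s_n^2/n\to\infty$ and $\omega_n\to0$ in probability. For the last claim, let $n_R$ count the errors with $|\varepsilon_{it}|>R$. Then $\|e\|_1\le2nR+2\|\varepsilon\|\sqrt{n_R}$, and we let $n\to\infty$ and then $R\to\infty$.

Let $\mathcal S$ be generated by the order statistics of the $n$ errors. Given $\mathcal S$, these values are assigned to the cells by a uniform permutation, with ties broken at random. The quantities $s_n$, $\omega_n$ and $\|x\|_\infty$ are $\mathcal S$-measurable.

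Random transpositions of $m$ objects have spectral gap $2/m$ (Diaconis and Shahshahani, 1981). That is, for a uniform permutation $\pi$ and any real function $f$,
\begin{equation}\label{poin}
\Var f(\pi)\le\frac1{4m}\sum_{p,p'}\E\{f(\pi\circ(p\,p'))-f(\pi)\}^2 .
\end{equation}

\begin{lem}\label{lem:perm}
Let $a_p,a'_p,k_p$, $p\le m$, be vectors of a common dimension, and write $\|a\|^2=\sum_p\|a_p\|^2$. Let $K$ be a UB matrix with zero diagonal. Then
\[
\Var\sum_pk_p^\top a_{\pi(p)}\le\frac{C\|k\|^2\|a\|^2}m,\qquad
\Var\sum_{p,p'}K_{pp'}a_{\pi(p)}^\top a'_{\pi(p')}\le\frac{C\|a\|^2\|a'\|^2}m .
\]
\end{lem}

\textbf{Proof.} A transposition changes the first sum by $(k_p-k_{p'})^\top(a_{\pi(p')}-a_{\pi(p)})$. The second moment of this is at most $8(\|k_p\|^2+\|k_{p'}\|^2)\|a\|^2/m$. In the second sum, a transposition changes only terms with an index in $\{p,p'\}$. Their coefficients have bounded absolute sum, and each product has second moment at most $\|a\|^2\|a'\|^2/\{m(m-1)\}$. Now apply \eqref{poin}. $\square$

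\medskip
Apply this to the $n$ cells, given $\mathcal S$, and use $\sum_px_p=0$ to compute the means. Let $k$ be a deterministic array, $K$ a deterministic UB $n\times n$ matrix, and $a_p=h(x_p)$ with $|h(t)|\le|t|$. Then
\begin{gather}
k^\top x=O_p(\|k\|/\sqrt n),\qquad a^\top Kx=\sum_pK_{pp}a_px_p+O_p(n^{-1/2}),\label{forms}\\
\sum_pK_{pp}x_p^2=n^{-1}\tr K+O_p(\|x\|_\infty).\label{diagf}
\end{gather}
The first bound also holds for $k^\top a$ if the entries of $k$ sum to zero.

We shall also look near one large error. Let $(l,t)$ be the cell that holds a given order statistic of the $|x_p|$, and let $\check x$ be $x$ with that entry set to zero. Given $\mathcal S$, this cell is uniform. Given also the cell, the other entries are uniformly permuted and have second moment at most $1/(n-1)$. Let $K$ be deterministic and UB, and let $k$ be $\mathcal S$-measurable with $\|k\|\le C$. Taking expectations gives
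\begin{equation}\label{near}
\sum_i\ave_{j\ne i,s\ne t}\big(|\nabla_{ijts}K\check x|+|\nabla_{ijts}k|\big)=O_p(n^{-1/2}),
\end{equation}
where $i$ runs over $l$ and its neighbors in any deterministic graph with bounded degrees.

Next we treat the score. Define $B_k$ by $B_{k,ll}=0$ and $B_{k,il}=G_{k,il}-\ave_{j\ne l}G_{k,jl}$ for $i\ne l$. This matrix is UB and has zero column sums, and $G_k-\diag(\gamma_k)-B_k$ has identical rows. Since $\chi(u)=\varphi(u)\nabla e$, antisymmetry gives
\begin{equation}\label{xi}
\Phi^\top G_ke-\kappa_k(\theta_0)=e^\top\xi_k,\qquad
\xi_{k,lt}=\sum_iB_{k,il}\Phi_{it}-\ave_{j\ne l,s\ne t}(\gamma_{k,j}-\bar\gamma_k)\varphi(u_{ljts}).
\end{equation}
The same identity holds with $\varepsilon$ in place of $e$. We define $B(v)$ and $\xi(v)$ by linearity, as for $G(v)$.

\begin{lem}\label{lem:score}
Let $z$ be a deterministic array, and let $a_p=h(x_p)$. Given $\mathcal S$, the variables $z^\top\Phi$ and $a^\top\xi_k$ have mean zero, and their variances are at most $C\|z\|^2$ and $C\|a\|^2$.
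\end{lem}

\textbf{Proof.} Each $u_{ijts}$ is conditionally symmetric, so $\Phi$ has mean zero. The conditional means of $a_{lt}\Phi_{it}$, $i\ne l$, and of $a_{lt}\varphi(u_{ljts})$ do not depend on the indices. Their coefficients in $a^\top\xi_k$ sum to zero, so $a^\top\xi_k$ has mean zero.

Let $P_{pp'}$ be the fraction of the tetrads through cell $p$ that contain $p'$. The matrix $P$ is symmetric with row sums 4. Exchanging the errors in $p$ and $p'$ changes $\Phi_o$, and the last term of $\xi_{k,o}$, by at most $C(P_{op}+P_{op'})$ for each cell $o$. Also $\|\xi_k\|_\infty\le C$. Hence $a^\top\xi_k$ changes by at most $w_p+w_{p'}$, where $w=C(|a|+P|a|+P|B_ka|)$ with absolute values taken entrywise. By \eqref{poin}, the variance is at most $\|w\|^2\le C\|a\|^2$. For $z^\top\Phi$, take $w=CP|z|$. $\square$

\medskip
Finally, put $D(u,h)=\ell(u-h)-\ell(u)+\varphi(u)h$. This function is nonnegative and 2-Lipschitz in $h$. Since $\ell''>0$, for each $R$ there is $c_R>0$ such that
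\begin{equation}\label{curv}
D(u,h)\ge c_R\min(h^2,|h|)\ge c_R(kh-k^2)\qquad\text{if }|u|\le R,\ |k|\le1 .
\end{equation}

\subsection*{3\quad The preliminary estimators}

\begin{lem}\label{lem:pilot}
Under A1--A4:

(a) $\bar\alpha-\alpha_0=O_p(n^{-1/2})$;

(b) $\tilde\alpha-\alpha_0=O_p(n^{-1/2})$, and $\tilde\alpha-\alpha_0=\zeta_0+o_p(n^{-1/2})$ if $\sigma^2<\infty$;

(c) $n\|\tilde b-b_0\|+\|\kappa(\tilde\theta)-\kappa(\theta_0)\|=O_p(s_n\omega_n)$.
\end{lem}

\textbf{Proof.} (a) By A2 and the Neumann series, $\mathcal A$ is covered by finitely many cubes on which $G_k(\cdot)$ and its derivatives of any fixed order are UB. On a cube, $\sup|f|\le C\sum_I\int|\partial_If|$, where $\partial_I$ differentiates once in each coordinate of $I\subset\{1,\dots,q\}$. Derivatives of the matrices in $\mathcal K(\cdot)$ still have zero diagonal. The conditional moment bounds behind \eqref{forms} therefore show that the supremum in $Q_0(\theta_0)$ is $O_p(s_n+s_n^2/\sqrt n)$.

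The two factors in each term of $\Pi(e)^2$ involve disjoint cells, and $\E(x_p^2x_{p'}^2\mid\mathcal S)\le1/\{n(n-1)\}$ for $p\ne p'$. So $\Pi(e)=O_p(s_n^2/\sqrt n)$. By \eqref{size},
\begin{equation}\label{Q0}
Q_0(\bar\alpha,\bar b)\le Q_0(\theta_0)=O_p(s_n^2/\sqrt n).
\end{equation}

Put $\delta=\bar\alpha-\alpha_0$, which we may assume nonzero, and $A=A(\bar\alpha)$. Then $r=r(\bar\alpha,\bar b)\equiv Ae+\mu$, where $\mu=\Omega a$ with $\|a\|\le C$. By \eqref{Q0} and \eqref{forms},
\[
\|\ddot\mu\|^2=\mu^\top\ddot r-\ddot\mu^\top Ae=O_p(s_n^2/\sqrt n).
\]
The matrix $K=(AA^\top-I)^\circ/\|\delta\|$ is a combination of the members of $\mathcal K(\alpha_0)$ with bounded coefficients. So $\ddot r^\top K\ddot r=O_p(s_n^2/\sqrt n)$. Removing the terms that involve $\mu$ leaves
\[
x^\top(J_T\otimes A^\top KA)x=O_p(n^{-1/2}).
\]
Now $K$ has zero diagonal, and $A^\top KA-K$ is a combination of finitely many deterministic UB matrices with coefficients $O(\|\delta\|)$. By \eqref{ucent}, the entries of $K$ are within $O(1/N)$ of those of $\off(AA^\top)/\|\delta\|$. Hence A4(i) gives $\tr(A^\top KA)=\|\delta\|\|K\|_F^2\ge cN\|\delta\|$. From \eqref{forms} and \eqref{diagf} we obtain
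\begin{equation}\label{p1}
c\|\delta\|\le O_p(n^{-1/2})+O_p(1)\|\delta\|\|x\|_\infty .
\end{equation}

The last term is controlled by $\Pi$. Let $(j,t)$ be the cell with the largest $|x_p|$. By A4(ii), there is $i\sim j$ with $|A_{ij}|\ge c\|\delta\|$, and $|A_{jj}|\ge c$. For $k,l\notin\{i,j\}$,
\[
\nabla_{ikts}r/s_n=x_{jt}(A_{ij}-A_{kj})+R_{ks},\qquad
\nabla_{jlts}r/s_n=x_{jt}(A_{jj}-A_{lj})+R'_{ls}.
\]
By \eqref{near}, the averages of $|R_{ks}|$ and $|R'_{ls}|$ are $O_p(n^{-1/2})$. For any fixed $h>0$, only boundedly many $k$ have $|A_{kj}|>h\|\delta\|$. So there is $Y_n=O_p(1)$ such that, for at least half of the triples $(k,l,s)$, the two left sides are in absolute value at least
\[
c\|\delta\|\|x\|_\infty-Y_nn^{-1/2}\quad\text{and}\quad c\|x\|_\infty-Y_nn^{-1/2}.
\]
Either one of the two leading terms is at most $2Y_nn^{-1/2}$, or $\Pi(r)\ge c's_n^2\|\delta\|\|x\|_\infty^2$. Since $\delta$ and $x$ are bounded, both cases and \eqref{Q0} give $\|\delta\|\|x\|_\infty^2=O_p(n^{-1/2})$. The last term of \eqref{p1} is thus $O_p(n^{-1/4})\|\delta\|^{1/2}$, and (a) follows.

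(b) By (a), A3 and \eqref{forms}, $\bar r/s_n\equiv x-G(\delta)x+\Omega a$ with a new vector $a=O_p(1/n)$. The double centering matrix has constant diagonal, so $\|\bar r\|^2/s_n^2=1-1/T+o_p(1)$. Expanding $G_k^\circ(\bar\alpha)$ to first order and using \eqref{forms},
\[
\bar r^\top G_k^\circ(\bar\alpha)\bar r/s_n^2=\ddot x^\top G_k^\circ\ddot x-2\sum_l\delta_l\,x^\top(J_T\otimes G_k^\circ G_l)x+O_p(1/n).
\]
This is $O_p(n^{-1/2})$, and $\Gamma(\bar\alpha)^{-1}=O_p(1)$ by A4(i). If $\sigma^2<\infty$, then \eqref{forms} and \eqref{diagf} give $2x^\top(J_T\otimes G_k^\circ G_l)x=(1-1/T)\Gamma_{kl}+o_p(1)$. The terms in $\delta$ then cancel in Step 2, which proves (b).

(c) Put $g=G(\tilde\alpha-\alpha_0)(e+X^*b_0)$ and $d=\tilde b-b_0$. Since $\E(|\nabla G_ke|\mid\mathcal S)\le C\|e\|_1/n$, part (b) and \eqref{size} give
\begin{equation}\label{gb}
\langle|\nabla g|(2+\|\nabla X^*\|)\rangle=O_p(\|e\|_1/\sqrt n)=O_p(s_n\omega_n).
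\end{equation}
We have $|\ell(u-h-h')-\ell(u-h)-\ell(u-h')+\ell(u)|\le|h|\min(2,|h'|)$. So $Q(\tilde\alpha,\tilde b)\le Q(\tilde\alpha,b_0)$ implies
\[
\langle D(u,\nabla X^*d)\rangle\le\Phi^\top X^*d+O_p(s_n\omega_n)\min(1,\|d\|).
\]
Delete from $n^{-1}\langle\nabla X^{*\top}\nabla X^*\rangle$ the tetrads with $|u|>R$ or $\|\nabla X^*\|>R$. The deleted part has expected trace at most $C\{P(|u|>R)+R^{-2}\}$. Take $R$ large. By A3 and \eqref{curv}, with probability as close to one as we wish, the left side above is at least $c'_Rn\|d\|\min(1,\|d\|)$ for all $d$. Lemma \ref{lem:score} gives $X^{*\top}\Phi=O_p(\sqrt n)$, and $\sqrt n\le Cs_n\omega_n$. Hence $n\|d\|=O_p(s_n\omega_n)$.

Finally, $\chi$ and the $\gamma_{k,i}(\cdot)$ are Lipschitz, and $|\chi(u)|\le|u|$. So
\[
\|\kappa(\tilde\theta)-\kappa(\theta_0)\|\le C\{\|\tilde\alpha-\alpha_0\|\|e\|_1+\langle|\nabla g|\rangle+n\|d\|\}=O_p(s_n\omega_n).\qquad\square
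\]

\subsection*{4\quad Proof of Theorem \ref{th:1}}

Use local coordinates $v=(v_1,v_2)$, where $\theta=\theta_0+(v_1/s_n,v_2/\sqrt n)$. Then $r(\theta)\equiv e-z(v)$, with
\[
z(v)=G(v_1)x+\mu(v),\qquad\mu(v)=G(v_1)X^*b_0/s_n+X^*v_2/\sqrt n .
\]
Note that $\|z(v)\|+\|\mu(v)\|\le C\|v\|$ and $\|\mu(v)\|_\infty\le Cn^{-1/4}\|v\|$. By \eqref{xi}, the objective in \eqref{est}, minus its value at $\theta_0$, equals $\Delta(v)=\mathcal D(v)-U(v)$, where
\begin{equation}\label{U}
\mathcal D(v)=\langle D(u,\nabla z(v))\rangle,\qquad
U(v)=x^\top\xi(v_1)+\Phi^\top\mu(v)-v_1^\top\frac{\kappa(\tilde\theta)-\kappa(\theta_0)}{s_n}.
\end{equation}
We shall show that $\Delta\ge1$ on a large sphere $\|v\|=L$.

Fix $\tau>0$, and call an event likely if its probability is at least $1-\tau-o(1)$. For $\eta\in(0,1)$, call a cell large if $|x_p|>\eta$. Split $x=\xl+\xs$ into its large and small entries, and put
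\[
\varsigma=\|\xs\|,\qquad|v|_\varsigma=\varsigma\|v_1\|+\|v_2\|.
\]
There are at most $\eta^{-2}$ large cells, and $\omega_n\le\varsigma+1/(\eta\sqrt n)$. By Lemmas \ref{lem:score} and \ref{lem:pilot}(c), there is $C_1$, not depending on $\eta$, such that it is likely that for all $v$
\begin{equation}\label{Ub}
|U(v)|\le C_1\|v\|,\qquad|U(v)-(\xl)^\top\xi(v_1)|\le C_1|v|_\varsigma+o(1)\|v\|.
\end{equation}

\emph{Claim 1 (small errors and regressors).} For each $\varsigma_0>0$ there is $c_1>0$, not depending on $\eta$, with the following property. For each $\eta$ and each sufficiently large $L$, it is likely that
\[
\mathcal D(v)\ge c_1L/\eta\qquad\text{whenever }\|v\|=L\text{ and }|v|_\varsigma\ge\varsigma_0L .
\]

To prove this, put $w=B(v_1)\xs+\mu(v)$ and $z=z(v)$. The $l$th diagonal entry of $B(v_1)^\top G(v_1)$ is $\sum_iB(v_1)_{il}^2$, which is at least $c\|v_1\|^2$ by A4(ii). Since $B(v_1)$ has zero column sums, \eqref{forms} gives
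\[
\ddot w^\top\ddot z\ge c\varsigma^2\|v_1\|^2+\|\ddot\mu(v)\|^2-o_p(1)\|v\|^2 .
\]
This is uniform in $v$, because the remainders are quadratic forms in $v$. By A3 and \eqref{size}, $\|\ddot\mu(v)\|\ge c\|v_2\|-C\omega_n\|v_1\|$. With \eqref{ident} we get
\begin{equation}\label{wz}
\langle\nabla w\nabla z\rangle\ge c|v|_\varsigma^2-o_p(1)\|v\|^2 .
\end{equation}

Let $I_R=1\{|u|>R\}$ and $P_R=\E(I_R\mid\mathcal S)$. For a given tetrad, $(\nabla B_k\xs)^2\le C\sum_p|a_p|x_p^2$, where the $a_p$ are the coefficients of this linear form and $\sum_p|a_p|\le C$. If $p$ is outside the tetrad, then $\E(I_Rx_p^2\mid\mathcal S)\le P_R/(n-4)$. If $p$ is inside, then $|a_p|\le|B_{k,ij}|+|B_{k,ji}|$, whose average over $i\ne j$ is $O(1/N)$, and $\E(x_p^2\mid\mathcal S)=1/n$. Since $\mu(v)$ is $\mathcal S$-measurable,
\[
\E\Big[\sup_{\|v\|=1}\langle I_R(\nabla w)^2\rangle\Bigm|\mathcal S\Big]\le C(P_R+1/N).
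\]
Also $\E P_R=P(|u|>R)$. Choose $R$ large, depending on $\tau$ and $\varsigma_0$ but not on $\eta$. By Cauchy--Schwarz and \eqref{wz}, it is likely that $\langle(1-I_R)\nabla w\nabla z\rangle\ge c\varsigma_0^2L^2$ for all $v$ in the claim.

For large $n$ we have $|\nabla w|\le C_2\eta L$. Taking $k=\nabla w/(C_2\eta L)$ in \eqref{curv} yields
\[
\mathcal D(v)\ge c_R\big(c\varsigma_0^2L/\eta-C/\eta^2\big).
\]
This proves Claim 1.

\medskip
\emph{Claim 2 (large errors).} There is $c_2>0$, depending only on A4, with the following property. For each $\eta$ and each sufficiently large $L$, it is likely that
\[
\mathcal D(v)-(\xl)^\top\xi(v_1)\ge c_2\|v_1\|\|\xl\|_1-c_2L/16\qquad\text{whenever }\|v\|=L .
\]

Fix a small $\eta'>0$. Call $(i,t)$ a satellite of the large cell $(l,t)$ if $\max_k|B_{k,il}|\ge\eta'$, and then put $h_{it}=B(v_1)_{il}x_{lt}$. This relation between $i$ and $l$ has bounded degrees. With probability tending to one, the large cells and all their satellites therefore lie in distinct units. For small $\eta'$, A4(ii) gives
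\begin{equation}\label{sat}
\sum_{\rm sat}|h_{it}|\ge c_2\|v_1\|\|\xl\|_1,
\end{equation}
where the sum is over all satellites.

We first evaluate $\xi_k$ at a large cell $(l,t)$. By \eqref{near} and $s_n\to\infty$,
\begin{equation}\label{sgn}
\ave_{j,s}|\varphi(u_{ljts})-\operatorname{sign}(x_{lt})|=o_p(1).
\end{equation}
As the $\gamma_{k,j}-\bar\gamma_k$ sum to zero, the last term of $\xi_{k,lt}$ is $o_p(1)$.

Now condition on $\mathcal S$ and on the position of this one large error. For $i\ne l$, the mean of $\Phi_{it}$ is $O(1/N)$, since $u_{ijts}$ is symmetric unless $j=l$. Apply the proof of Lemma \ref{lem:score} to the other $n-1$ cells. It shows that the sum of $B_{k,il}\Phi_{it}$ over non-satellites has variance at most $C\sum_iB_{k,il}^21\{|B_{k,il}|<\eta'\}\le C\eta'$. Hence, uniformly on the sphere,
\begin{equation}\label{lg1}
\Big|(\xl)^\top\xi(v_1)-\sum_{\rm sat}\Phi_{it}h_{it}\Big|\le L\{Y_n+o_p(1)\},\qquad\E Y_n\le C\sqrt{\eta'}/\eta .
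\end{equation}

Next we bound $\mathcal D$ by keeping only tetrads through satellites. Among the tetrads through one satellite, a fraction $O(1/N)$ contains another, and $0\le D\le CL$ on all of them. By \eqref{near}, $\ave_{j,s}|\nabla_{ijts}z(v)-h_{it}|=o_p(1)$ at each satellite, uniformly on the sphere. Also $\ell(u-h)-\ell(u)\ge|h|-2\min\{\ell(u),|h|\}$. Therefore
\begin{equation}\label{lg2}
\mathcal D(v)\ge\sum_{\rm sat}\Big[|h_{it}|+\Phi_{it}h_{it}-2L\ave_{j,s}\min\{\ell(u_{ijts})/L,C\}\Big]-o_p(1).
\end{equation}
Given $\mathcal S$ and the position of one large error, the errors in a tetrad avoiding it are sampled without replacement from the other $n-1$ values. The mean of a nonnegative function of them is at most $n/(n-4)$ times its mean given $\mathcal S$ alone. So the sum of the averages in \eqref{lg2} has expectation at most
\[
C\eta^{-2}(\eta')^{-1}\E\min\{\ell(u)/L,C\}+o(1).
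\]
The first term tends to zero as $L\to\infty$. Choose $\eta'$ small and then $L$ large. Claim 2 follows from \eqref{sat}, \eqref{lg1}, \eqref{lg2} and Markov's inequality.

\medskip
To finish, choose $\varsigma_0\le1/4$ with $C_1\varsigma_0\le c_2/16$. Then choose $\eta$ with $c_1/\eta\ge C_1+1$, and finally take $L$ large. Let $\|v\|=L$.

If $|v|_\varsigma\ge\varsigma_0L$, then Claim 1 and \eqref{Ub} give $\Delta(v)\ge L$. Otherwise $\|v_1\|\ge L/2$ and $\varsigma\le1/2$, so $\|\xl\|_1\ge1-\varsigma^2\ge1/2$. Claim 2 and \eqref{Ub} then give $\Delta(v)\ge c_2L/8-o(1)$. Thus
\begin{equation}\label{sphere}
\liminf P\big(\Delta(v)\ge1\text{ for all }\|v\|=L\big)\ge1-3\tau .
\end{equation}
On this event the convex function $\Delta$, which vanishes at zero, attains its minimum, and only inside the sphere.

The minimizer is unique. Indeed, $\log\varphi'$ is Lipschitz and $|\nabla z(v)|\le CL$ on the ball, so the Hessians of $\Delta$ at any two points of the ball are within a factor $e^{CL}$ of each other. Since $\Delta(v)+\Delta(-v)\ge2$ on the sphere, $\Delta$ is strongly convex on the ball, with a modulus depending only on $L$.

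Hence the minimizer $\hat v$ is $O_p(1)$. With \eqref{size}, this proves the two rates.

For the last assertion, fix $h\ge2$ and let $nV(\delta_n)=h$. The variable $\sum_p\min(\delta_n^2\varepsilon_p^2,1)$ has mean $h$ and variance at most $h$. So $P(\delta_n\|\varepsilon\|<1)\le4/h$. Outside this event, $\|\varepsilon\|\|\hat\alpha-\alpha_0\|\le L$ with $L\ge1$ implies $nV(\|\hat\alpha-\alpha_0\|)\le nV(L\delta_n)\le L^2h$. $\square$

\subsection*{5\quad Proof of Theorem \ref{th:2}}

\emph{Expansion when $\sigma^2<\infty$.} We may take $\E\varepsilon_{11}=0$. Condition on the four errors of a tetrad. Then $\nabla Zv$ is the sum of three parts: a linear function of these errors, an independent centered variable, and the constant $\nabla\{G(v_1)X^*b_0+X^*v_2\}$. The first part changes sign when the errors of periods $t$ and $s$ are exchanged, while $\varphi'(u)$ does not. So the three parts are orthogonal under the weight $\varphi'(u)$. Keeping the last two, A4(ii) and A3 give $v^\top Hv\ge cn\|v\|^2$.

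We need a law of large numbers for $n^{-1}\langle\varphi'(u)\nabla Z^\top\nabla Z\rangle$ and $n^{-1}\partial\kappa(\theta_0)/\partial\theta^\top$. Clip the errors and the deterministic arrays at $\pm R$, and recenter the clipped errors. In the arrays $G_k\varepsilon$, delete the entries of $G_k$ smaller than $1/R$ in absolute value. The squares of the deleted entries sum to at most $C/R$ in each row. So the change in $L^1$ tends to zero as $R\to\infty$, uniformly in $N$ and $T$.

After these changes, the average over $(t,s)$ for a pair $(i,j)$ is bounded, and is independent of the corresponding average for all but $O(N)$ pairs. The variance is therefore $O(1/N)$. Hence both matrices equal their expectations up to $o_p(1)$.

Since $\chi'$ is odd, $\E\,\partial\kappa(\theta_0)/\partial b^\top=0$. The second derivatives of $\kappa$ are $O_p(n)$ near $\theta_0$. So Lemma \ref{lem:pilot} gives
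\begin{equation}\label{kexp}
\kappa(\tilde\theta)=\kappa(\theta_0)+\dot\kappa\zeta_0+o_p(\sqrt n).
\end{equation}
By Theorem \ref{th:1}, $\|z(\hat v)\|_\infty=o_p(1)$. The first-order condition of \eqref{est} now yields $\hat\theta-\theta_0=\zeta+o_p(n^{-1/2})$.

\medskip
\emph{Expansion when $\E\varepsilon_{11}^2=\infty$.} Theorem \ref{th:1} gives $\sqrt n(\hat\alpha-\alpha_0)=o_p(1)$. Since $\|\nabla X^*\|\le Cn^{1/4}$, the first-order condition in $b$ is
\[
n^{-1/2}X^{*\top}\Phi=n^{-1/2}\langle\varphi'(u)\nabla X^{*\top}\nabla z(\hat v)\rangle+O_p(n^{-1/4}).
\]
As in \eqref{gb}, the terms in $\hat v_1$ on the right are $O_p(\omega_n)=o_p(1)$. The law of large numbers above needs no error moment for the block $\langle\varphi'(u)\nabla X^{*\top}\nabla X^*\rangle$. So again $\hat\theta-\theta_0=\zeta+o_p(n^{-1/2})$, now with
\[
\zeta=\big(0,\ \{\E\varphi'(u)\langle\nabla X^{*\top}\nabla X^*\rangle\}^{-1}X^{*\top}\Phi\big).
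\]
The array $\Phi$ is doubly centered, and exchangeable in units and in periods. Its covariance matrix is thus a multiple of the double centering matrix. This gives $n\Var(\zeta)=\Lambda_n$ as in \eqref{Linf}.

\medskip
\emph{Central limit theorem.} In both cases, \eqref{xi} shows that a fixed linear combination of $n\zeta$ has the form $(T-1)^{-1}\sum_{s<t}Y^{st}$, where
\[
Y^{st}=\frac1{N-1}\sum_{i\ne j}\varphi(d_i-d_j)\{\mu_i+(Bd)_i-g_jd_i\}+d^\top Kd .
\]
Here the $d_i=\varepsilon_{it}-\varepsilon_{is}$ are i.i.d.\ and symmetric, and $\mu_i=\mu_{it}-\mu_{is}$ for a deterministic doubly centered array with $\sum\mu_{it}^4\le Cn$. The matrices $B$ and $K$ are UB with zero diagonal and zero column sums. The $g_j$ are bounded and sum to zero. In the infinite variance case, $B$, $K$ and $g$ vanish.

Disjoint pairs of periods are independent. So any centered functions $R^{st}$ of the errors in periods $s$ and $t$ satisfy
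\begin{equation}\label{pairs}
\Var\Big(\frac1{T-1}\sum_{s<t}R^{st}\Big)\le\frac CT\sum_{s<t}\Var R^{st}.
\end{equation}

Put $\varphi_1(a)=\E\varphi(a-d_1)$. When $\sigma^2<\infty$, let $\chi_1(a)$ be $\E\{d_1\varphi(d_1-a)\}$, centered so that $\E\chi_1(d_1)=0$. Both functions are bounded. Write $\varphi(d_i-d_j)=\varphi_1(d_i)-\varphi_1(d_j)+h_{ij}$, where $h_{ij}$ is a bounded degenerate kernel. Then $Y^{st}=\sum_iY_i^{st}+R^{st}$, with
\[
Y_i^{st}=\varphi_1(d_i)\{\mu_i+(Bd)_i\}-g_i\chi_1(d_i)+d_i(Kd)_i .
\]
By the zero-sum conditions, $(N-1)R^{st}$ consists of the following terms:
\begin{itemize}
\item $\sum_j\varphi_1(d_j)\{\mu_j+(Bd)_j\}$ and $\sum_{i\ne j}h_{ij}\mu_i$;
\item $\sum B_{il}h_{ij}d_l$ over distinct $i,j,l$, whose summands are completely degenerate;
\item $\sum_{i\ne j}B_{ij}h_{ij}d_j$, whose $L^2$ norm is $O(N)$;
\item from the Hoeffding decomposition of $d_i\varphi(d_i-d_j)$, a centered single sum and a degenerate double sum, both with bounded coefficients.
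\end{itemize}
So $\Var R^{st}\le C(1+N^{-1}\sum_i\mu_i^2)$. Also $\E R^{st}=0$, because $Y^{st}$ and the $Y_i^{st}$ are centered. By \eqref{pairs}, the remainders contribute variance $O(T)=o(n)$ and the main terms contribute $O(n)$. In particular $\Lambda_n$ is bounded.

In $Y_i^{st}$, clip at $\pm R$ the factors $d_l$ that appear linearly, and delete the entries of $B$ and $K$ smaller than $1/R$ in absolute value. Symmetry keeps all terms centered. By \eqref{pairs}, the change has variance at most $n\epsilon_R$, where $\epsilon_R\to0$ as $R\to\infty$.

After this change, the variables $Y_i=n^{-1/2}(T-1)^{-1}\sum_{s<t}Y_i^{st}$ have a dependency graph with bounded degrees. Altering the errors in period $t$ changes $\sqrt nY_i$ by at most $C_R(1+|\mu_{it}|+\ave_s|\mu_{is}|)$. The bounded differences inequality therefore gives
\[
\sum_i\E Y_i^4\le C_Rn^{-2}T\sum_{i,t}(1+\mu_{it}^4)=O(1/N),\qquad\sum_i\E|Y_i|^3=O(N^{-1/2}).
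\]
For a centered sum with variance one and a dependency graph of bounded degree, the Wasserstein distance to $N(0,1)$ is at most $C\{\sum\E|Y_i|^3+(\sum\E Y_i^4)^{1/2}\}$ (Ross, 2011, Section 3). So $\sum_iY_i$ has a centered Gaussian limit along any subsequence on which its variance converges, the case of limit zero being trivial. Letting $R\to\infty$ and using the Cram\'er--Wold device completes the proof. $\square$

\subsection*{6\quad Proof of Theorem \ref{th:3}}

It suffices to prove \eqref{tv} with $V(\delta)$ on the right, for any $\delta>\|\alpha-\alpha'\|$. We may assume $nV(\delta)\le1/2$. For large $N$, $\delta$ is then small, so $S^{-1}$ is UB on the segment from $\alpha$ to $\alpha'$, and $\delta^2\le V(\delta)/V(1)$.

Let $k$ be the piecewise linear function that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $g(x)$ be $\sqrt{f(x)}\,k(\delta x)$, normalized so that $\int g^2=1$. The normalizing integral lies in $[1/2,1]$, and $g^2\ge f$ on $|x|\le1/\delta$. Hence
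\[
d_{TV}(f,g^2)\le V(\delta),\qquad\int(1+x^2)(g')^2\le C,\qquad m_2:=\int x^2g^2\le8V(\delta)/\delta^2 .
\]
Replacing $f$ by $g^2$ changes each of $P_\theta$ and $P_{\theta'}$ by at most $nV(\delta)$ in total variation.

With error density $g^2$, the root density of $y$ is $|\det S(\alpha)|^{T/2}\prod_pg(r_p(\theta))$. Since $g$ has compact support and a square integrable derivative, this is continuously differentiable in $L^2$ along the segment from $\theta$ to $\theta'$. The norm of its derivative is half the $L^2$ norm of the score.

At any point of the segment, the derivative of the residual is $K\varepsilon+a$. Here $K/\delta$ is a UB $n\times n$ matrix and $\|a\|^2\le Cn(\delta^2+\|b-b'\|^2)$. With $h_p=2g'(\varepsilon_p)/g(\varepsilon_p)$ and $m_1=\int xg^2$, the score is
\[
\sum_pK_{pp}(1+h_p\varepsilon_p)+\sum_{p\ne p'}K_{pp'}h_p(\varepsilon_{p'}-m_1)+\sum_ph_p\Big(a_p+m_1\sum_{p'\ne p}K_{pp'}\Big).
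\]
Integration by parts gives $\E h_p=0$ and $\E h_p\varepsilon_p=-1$. So the first and third sums have independent centered terms, and the second is degenerate. The second moment of the score is thus at most
\[
Cn\{\delta^2(1+m_2)+\|b-b'\|^2\}\le Cn\{V(\delta)+\|b-b'\|^2\}.
\]
Total variation is at most the $L^2$ distance between root densities. Integrating along the segment proves \eqref{tv}.

Changing $\rho$ or $\lambda$ by $2\delta_n$ changes $\theta$ by $O(\delta_n)$, and $\delta_n^2\le CV(\delta_n)$. Changing $\beta$ leaves $\alpha$ fixed. In each case \eqref{tv} gives $d_{TV}^2\le Cc_0\le1/4$ for small $c_0$. The two events that the estimator is within less than $\delta_n$ of each value are disjoint. Their probabilities under the respective laws therefore sum to at most $3/2$. $\square$

\subsection*{7\quad Proof of Theorem \ref{th:4}}

We have $\hat r\equiv e+w$, where $w=-z(\hat v)$ and $\|w\|=O_p(1)$. Also $\|\ddot e\|^2/s_n^2=1-1/T+o_p(1)$. With \eqref{size}, this proves the assertion on $\|\hat r\|$.

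Apply Steps 1--3 to the infeasible sample $S(\alpha_0)^{-1}(X^*b_0+\varepsilon_{\pi_k})$, and call the result $\check\theta^{(k)}$. The vectors $\hat\theta,\check\theta^{(1)},\dots,\check\theta^{(m)}$ are exchangeable. If $\check d_j$ is the $k_0$th smallest of the $|\check\theta_j^{(k)}-\theta_{0j}|$, then
\[
P(|\hat\theta_j-\theta_{0j}|<\check d_j)\le\frac{k_0}{m+1}\le P(|\hat\theta_j-\theta_{0j}|\le\check d_j).
\]
It thus suffices to show that $\hat\theta^{(k)}-\hat\theta$ and $\check\theta^{(k)}-\theta_0$ differ by $o_p(1)$ in the local coordinates of the proof of Theorem \ref{th:1}.

Fix $\pi=\pi_k$. From here on, $x,u,\Phi,z,\Delta$ refer to the infeasible sample, and $w$ stands for $w_\pi$. A dagger marks the same quantities for $y^{(k)}$, with true value $\hat\theta$, errors $s_nx+w$ and the same scale $s_n$. By \eqref{sphere} and the strong convexity noted after it, we need only prove that, for each $L$,
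\begin{equation}\label{couple}
\sup_{\|v\|\le L}|\Delta^\dagger(v)-\Delta(v)|=o_p(1).
\end{equation}
We may restrict to original samples with $\|\hat v\|\le C$. Then $\|w\|\le C$ and $s_n\{G_k(\hat\alpha)-G_k\}$ is UB. The differences $x^\dagger-x$, $\mu^\dagger(v)-\mu(v)$ and $z^\dagger(v)-z(v)$ have norm $O(1/s_n)$.

\medskip
\emph{The term $\mathcal D$.} Since $|\partial_hD(u,h)|\le|h|$, replacing $z^\dagger$ by $z$ costs $o(1)$. For bounded $a$ and $h$, we have $|D(u+a,h)-D(u,h)|\le C|a|\varphi'(u)h^2$. So we must show that $\langle|\nabla w|\varphi'(u)(\nabla z')^2\rangle=o_p(1)$ when $z'$ is $\mu(v)$, $\diag(\gamma_k)x$ or $B_kx$.

For $\mu(v)$, use Cauchy--Schwarz and $\|\mu(v)\|_\infty\to0$. For $\diag(\gamma_k)x$, Cauchy--Schwarz gives the bound $C\langle\varphi'(u)^2x_{it}^4\rangle^{1/2}$. The small cells contribute at most $\eta^2$ to the bracket. The large cells contribute $o_p(1)$, by \eqref{sgn} and $\varphi'=(1-\varphi^2)^{3/2}$. Here $\eta$ is arbitrary.

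For $B_kx$, let $w_i$ and $x_i$ denote the rows of $w$ and $x$ for unit $i$. The quantity is at most
\[
\frac CN\sum_{i\ne j}\sum_{l\ne i}|B_{k,il}|(\|w_i\|+\|w_j\|)\|x_l\|^2 .
\]
Given the original sample, $\|w_j\|\|x_l\|^2$ has mean $O(N^{-3/2})$ if $j\ne l$, and $O(1/N)$ if $j=l$. So the display has mean $O(N^{-1/2})$.

\medskip
\emph{The first two terms of $U$ in \eqref{U}.} Write
\[
x^\top\xi_k=\Phi^\top B_kx-\sum_j(\gamma_{k,j}-\bar\gamma_k)f_j,\qquad
f_j=\frac1{(N-1)(T-1)}\sum_{l\ne j}\sum_{t\ne s}x_{lt}\varphi(u_{ljts}).
\]
Given the original sample, $x,\Phi,f$ and their daggered versions are fixed arrays whose units are permuted by $\pi$. Since $\varphi$ is bounded and Lipschitz, Cauchy--Schwarz gives
\[
\|\Phi^\dagger\|\le\sqrt n,\quad\|\Phi^\dagger-\Phi\|\le C,\quad\|f^\dagger\|\le C\sqrt{n/N},\quad\|f^\dagger-f\|\le C/\sqrt N .
\]
In $\Phi^\top B_kx$, $\sum_j(\gamma_{k,j}-\bar\gamma_k)f_j$ and $\Phi^\top\ddot\mu(v)$, replace one factor at a time by its daggered version. Each difference has mean zero under $\pi$, because its coefficients sum to zero over the units. Lemma \ref{lem:perm}, applied to the $N$ units, bounds its variance by $C(1+n/s_n^2)/N=O(1/N)$.

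\medskip
\emph{The last term of $U$.} In Step 2 for $y^{(k)}$, we have $\bar r^\dagger/s_n=\ddot x+\ddot w/s_n+\ddot X^*a$ with $a=O_p(1/n)$. Lemma \ref{lem:perm} for the units gives
\[
\ddot x^\top G_k^\circ(\hat\alpha)\ddot w=O_p(N^{-1/2}),\qquad
\ddot x^\top\{G_k^\circ(\hat\alpha)-G_k^\circ\}\ddot x=O_p(N^{-1/2}/s_n).
\]
Hence Lemma \ref{lem:pilot}(b) holds for $\tilde\alpha^\dagger-\hat\alpha$, with the same $\zeta_0$ as in the infeasible sample. In the proof of part (c), the array $g$ changes by an array of norm $O_p(1)$. This adds $O_p(\sqrt n)$ to \eqref{gb}, so (c) also holds for $y^{(k)}$.

If the variance is infinite, the last term of $U$ is therefore $O_p(\omega_n)=o_p(1)$ in both samples. If it is finite, the derivative of $\kappa^\dagger$ at $\hat\theta$ differs from that of $\kappa$ at $\theta_0$ by $O_p(\sqrt n)$, by Cauchy--Schwarz. As in \eqref{kexp}, the last term is then $-v_1^\top\dot\kappa\zeta_0/s_n+o_p(1)$ in both samples. This proves \eqref{couple} and the theorem. $\square$

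\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ando, T., Li, K. and Lu, L. (2023). A spatial panel quantile model with unobserved heterogeneity. {\it J. Econometrics} 232.

Andrews, B., Calder, M. and Davis, R. A. (2009). Maximum likelihood estimation for $\alpha$-stable autoregressive processes. {\it Ann. Statist.} 37.

Arellano, M., Higgins, A. and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Bai, J. and Chen, J. C. (2026). Fixed-$T$ dynamic spatial panel model with common shocks. arXiv:2608.22499.

Cavaliere, G., Nielsen, H. B. and Rahbek, A. (2020). Bootstrapping noncausal autoregressions: with applications to explosive bubble modeling. {\it J. Bus. Econom. Statist.} 38.

Chiang, H. D., Galvao, A. F., Wei, C.-M. and Wu, W. B. (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

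Dai, X., Yan, Z., Tian, M. and Tang, M. (2016). Quantile regression for general spatial panel data models with fixed effects. arXiv:1608.01736.

Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. {\it Stochastic Process. Appl.} 40.

Diaconis, P. and Shahshahani, M. (1981). Generating a random permutation with random transpositions. {\it Z. Wahrsch. Verw. Gebiete} 57.

Honor\'e, B. E. and Powell, J. L. (1994). Pairwise difference estimators of censored and truncated regression models. {\it J. Econometrics} 64.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. {\it Ann. Math. Statist.} 43.

Kelejian, H. H. and Prucha, I. R. (2010). Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. {\it J. Econometrics} 157.

Lee, L.-F. and Yu, J. (2010). Estimation of spatial autoregressive panel data models with fixed effects. {\it J. Econometrics} 154.

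LePage, R. and Podg\'orski, K. (1996). Resampling permutations in regression without second moments. {\it J. Multivariate Anal.} 57.

Lin, X. and Lee, L.-F. (2010). GMM estimation of spatial autoregressive models with unknown heteroskedasticity. {\it J. Econometrics} 157.

Liu, S. F. and Yang, Z. (2020). Robust estimation and inference of spatial panel data models with fixed effects. {\it Jpn. J. Stat. Data Sci.} 3.

Roknossadati, S. M. and Zarepour, M. (2010). M-estimation for a spatial unilateral autoregressive model with infinite variance innovations. {\it Econometric Theory} 26.

Ross, N. (2011). Fundamentals of Stein's method. {\it Probab. Surveys} 8.

Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. {\it Ann. Statist.} 42.

Wu, R. (2011). Least absolute deviation estimation for general ARMA time series models with infinite variance. {\it Statist. Sinica} 21.

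Xu, X., Wang, W. and Shin, Y. (2020). Dynamic spatial network quantile autoregression. IRTG 1792 Discussion Paper 2020-024.
}

\end{document}
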